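# Compatibility of normal imputation models with linear quantile regression

Claude

*Autonomous unpublished manuscript*

**Summary.** Multiply robust quantile regression with missing responses uses working models for the response given the covariates and auxiliary variables. These models are usually normal on some scale. We ask for which linear quantile regressions such a model can be correct. Its mean and variance functions and the distribution of the auxiliary variables are arbitrary, apart from tail conditions that hold if the variance is bounded away from 0 and, under truncation, the mean is bounded. Suppose that the conditional quantiles are linear over an interval of levels, and that one covariate is continuous given the others and has a coefficient that varies with the level. We prove that a normal working model, on the original or any Box–Cox scale, can then be correct only if the whole regression is a location–scale model. A local version holds for a missing scalar covariate with a non-zero effect. In contrast, logistic working models are compatible with a large class of analytic quantile processes that are not of location–scale form. The main proof continues the quantile process to a complex curve and applies a theorem on minimal surfaces.

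*Keywords*: Auxiliary variable; Collapsibility; Imputation; Model compatibility; Multiple robustness; Quantile regression

## 1. Introduction

Linear quantile regression allows a covariate to change the shape of the response distribution as well as its centre and spread (Koenker, 2005). This separates it from the location–scale model, in which all coefficients are affine functions of one curve. With incomplete data, the regression is often combined with a working model for the missing values, through imputation, augmented inverse probability weighting (Robins *et al.*, 1994) or multiply robust weighting (Han and Wang, 2013).

Han *et al.* (2019) developed the multiply robust approach for quantiles. In their scenario (b) a covariate is missing. In their scenario (c) the response is missing and auxiliary variables are available. Their consistency statements assume that a missingness model or an imputation model is correct. Their section 2.5 warns that the imputation model may contradict the quantile process, and reports no effective remedy outside simple cases such as joint normality. Every imputation model in their numerical work is normal, possibly after truncation or a log-transformation, and both simulation designs are location–scale models. We ask whether the first choice forces the second.

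Conflict between imputation and analysis models is a familiar concern (Meng, 1994; Tsiatis, 2006; Bartlett *et al.*, 2015). In scenario (c) it is a matter of collapsibility, because the quantiles must be linear after the auxiliary variables are integrated out. Ma *et al.* (2006) and Cox (2007) studied how distributional and quantile effects change under this integration, and Hausman *et al.* (2021) studied the bias caused by additive noise in the response. These works do not determine which linear quantile processes can result. The closest characterizations that we know apply to scenario (b). If a covariate follows a linear homoscedastic normal regression on the response, then a linear, non-constant conditional median of the response forces normality (Barnes *et al.*, 2023). Piccioni *et al.* (2018) proved the corresponding statement for any quantile of a natural exponential family. Both results concern one specific kernel, and neither treats auxiliary variables.

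Our main contribution is an answer for normal working models with arbitrary mean and variance functions, under tail conditions and with linearity over an interval of levels. If one continuous covariate has a level-dependent coefficient, then the regression must be of location–scale form. Within these conditions, no enrichment of the mean function, the auxiliary variables or the list of normal models removes the restriction. We also show that logistic errors do not impose it, and we bound the size of the incompatibility.

The argument starts from the observation that quantile lines which never cross at real levels may cross at complex levels. The same mechanism creates complex singularities in Burgers's equation (Bessis and Fournier, 1984). To prove that the crossings cannot be avoided, we use Ru's (1991) theorem on the Gauss map of a minimal surface, which extends work of Osserman (1959) and Fujimoto (1988).

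Section 2 defines the models and Section 3 states the results. Examples follow in Section 4. Section 5 examines the working models of a published analysis, and Section 6 discusses limitations. All theorems are proved in Appendix A.

## 2. The models considered

### 2.1. A review on the quantile models

Let $Y$ be the response, $\mathbf X$ a $p$-vector of regressors including any intercept, and $\mathbf S$ the auxiliary variables. The model of interest is

$$Q_\tau(Y\mid \mathbf X=\mathbf x)=\mathbf x^{\mathrm T}\boldsymbol\beta(\tau),\qquad \mathbf x\in\mathcal X,\ \tau\in\mathcal T. \tag{1}$$

Here $\mathcal X$ may be a set of probability 1 or a smaller region of interest. We call it a *location–scale model* if

$$\boldsymbol\beta(\tau)=\boldsymbol\mu+\boldsymbol\gamma\, q(\tau) \tag{2}$$

for a single quantile function $q$, and a *scale model* if also $\boldsymbol\mu=\mathbf 0$. When equation (2) holds at all levels, $Y=\mathbf X^{\mathrm T}\boldsymbol\mu+(\mathbf X^{\mathrm T}\boldsymbol\gamma)\epsilon$ on $\mathcal X$, with $\epsilon$ independent of $\mathbf X$.

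A working model is *compatible* with model (1) if some joint distribution satisfies both. This is a property of the full data and does not involve the missingness mechanism.

### 2.2. Normal working models

Let $h$ be either the identity on $\mathbb R$ or a Box–Cox transformation on $(0,\infty)$, that is, $h(y)=(y^\lambda-1)/\lambda$ or $h(y)=\log y$. A *normal working model* in scenario (c) states that

$$h(Y)\mid \mathbf X=\mathbf x,\mathbf S=\mathbf s\ \sim\ N\{m(\mathbf x,\mathbf s),\sigma^2(\mathbf x,\mathbf s)\}\ \text{ truncated to } D. \tag{3}$$

The functions $m$ and $\sigma>0$ are only assumed measurable. The open interval $D$ lies in the range of $h$ and may depend on $\mathbf x$ but not on $\mathbf s$. The case $D=\mathbb R$ means no truncation.

### 2.3. Some remarks

The vector $\mathbf S$ may contain unobserved variables. Model (3) therefore includes normal mixture regressions, normal random effects and additive normal measurement error in the response.

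Linearity at finitely many levels $\tau_1<\dots<\tau_K$ is not restricted by model (3). Fix $\mathbf x$, let $y_1<\dots<y_K$ be the desired quantiles and choose $m_0<y_1<m_1<\dots<y_K<m_K$. Consider the equations

$$\sum_s w_s=1,\qquad \sum_s w_s\Phi\{(y_k-m_s)/\sigma\}=\tau_k\quad (k=1,\dots,K).$$

As $\sigma\to0$ they tend to a non-singular triangular system with a positive solution. For small $\sigma$ they therefore define a suitable discrete auxiliary variable. Our question, like that raised by Han *et al.* (2019), concerns the quantile process.

## 3. Compatibility results

### 3.1. Scenario (c)

The results use the following conditions.

*Condition 1.* Models (1) and (3) both hold for $\mathbf x\in\mathcal X$, the set $\mathcal X$ spans $\mathbb R^p$, and $\mathcal T\subset(0,1)$ is a non-empty open interval.

*Condition 2.* $E[\exp\{t/\sigma^2(\mathbf x,\mathbf S)\}\mid\mathbf X=\mathbf x]<\infty$ for all $t>0$ and $\mathbf x\in\mathcal X$.

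*Condition 3.* Whenever $D\ne\mathbb R$, $E[\exp\{t|m(\mathbf x,\mathbf S)|/\sigma^2(\mathbf x,\mathbf S)\}\mid\mathbf X=\mathbf x]<\infty$ for all $t>0$.

*Condition 4.* Write $\mathbf x=(\mathbf z^{\mathrm T},x_p)^{\mathrm T}$. The values of $\mathbf z$ that occur in $\mathcal X$ with uncountably many values of $x_p$ span $\mathbb R^{p-1}$.

*Condition 5.* We have $h=\log$. For each $\mathbf x$, either $D=\mathbb R$, or $D=(-\infty,c)$ and $\sup_{\mathbf s}\sigma(\mathbf x,\mathbf s)<\infty$.

Condition 2 is automatic if the variance depends only on $\mathbf x$. In that case condition 3 holds if $m(\mathbf x,\mathbf S)$ is bounded or normal. Neither requires uniformity in $\mathbf x$. Condition 4 holds for every $\mathcal X$ of probability 1 if the design has full rank and $X_p$ has a continuous distribution given the other regressors. Those other regressors may be discrete. Condition 5 is used only for stronger conclusions on the log-scale.

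Our first result places no further restriction on the design. It covers, for example, polynomial and spline bases.

*Theorem 1.* Under conditions 1–3, $\boldsymbol\beta$ extends so that model (1) holds for all $\tau\in(0,1)$. Moreover, the following statements hold.

(a) If $h$ is the identity, the distributions of $Y$ given $\mathbf X=\mathbf x$, $\mathbf x\in\mathcal X$, belong to at most countably many location–scale families. If $\mathcal X$ is also connected, model (1) is a location–scale model.

(b) Under condition 5, they belong to at most countably many scale families. If $\mathcal X$ is also connected, model (1) is a scale model.

The next result shows that one continuous covariate can constrain every coefficient, including those of discrete covariates.

*Theorem 2.* Under conditions 1–4, for any of the transformations $h$, either $\beta_p(\tau)$ is constant or model (1) is a location–scale model. If condition 5 also holds, either $\beta_p(\tau)\equiv0$ or model (1) is a scale model.

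For the untruncated model on the original scale there is a converse. Suppose that $\epsilon$ is a normal mixture satisfying condition 2. Taking its mixing variable as $\mathbf S$ makes model (3) correct for $Y=\mathbf X^{\mathrm T}\boldsymbol\mu+(\mathbf X^{\mathrm T}\boldsymbol\gamma)\epsilon$. This property of $\epsilon$ is also necessary, since $\epsilon$ is affine in $Y$ given $\mathbf X$. Thus, under conditions 2 and 4 and with $\beta_p$ non-constant, the compatible regressions are exactly the location–scale models with such errors.

### 3.2. Scenario (b)

Now let a scalar covariate $X_2$ be missing, and fix a value $\mathbf x_1$ of the other covariates.

*Condition 6.* Given $\mathbf X_1=\mathbf x_1$, $Y$ has a continuous distribution function. Model (3) and conditions 2 and 3 hold with $(X_2,\mathbf x_1,Y)$ in place of $(Y,\mathbf x,\mathbf S)$.

*Condition 7.* There are non-empty open intervals $\mathcal T$ and $I\subset h^{-1}(D)$ such that, for each $\tau\in\mathcal T$ and almost every $x_2\in I$,

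$$Q_\tau(Y\mid \mathbf x_1,x_2)=a(\tau)+b(\tau)x_2.$$

The functions $a$ and $b$ are continuously differentiable, and $b$ has no zero in $\mathcal T$.

*Theorem 3.* Under conditions 6 and 7, either $b$ is constant on $\mathcal T$ or $a$ is an affine function of $b$ on $\mathcal T$.

In model (1), $a(\tau)=\mathbf x_1^{\mathrm T}\boldsymbol\beta_1(\tau)$. If the conditions hold on a spanning set of values $\mathbf x_1$ and $b$ is not constant, we obtain equation (2) on $\mathcal T$. The interval $I$ may be arbitrarily short, so the conclusion does not come from real crossing of quantile lines. Compared with Piccioni *et al.* (2018) and Barnes *et al.* (2023), theorem 3 needs an interval of levels. In exchange it allows non-linear means, heteroscedasticity, truncation and transformation.

### 3.3. Logistic working models

We return to scenario (c). Write $\operatorname{expit}(l)=e^l/(1+e^l)$ and $\boldsymbol\theta(l)=\boldsymbol\beta\{\operatorname{expit}(l)\}$.

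*Condition 8.* The set $\mathcal X$ is bounded, $\boldsymbol\theta'$ extends to a bounded holomorphic function on a horizontal strip around $\mathbb R$, and $\mathbf x^{\mathrm T}\boldsymbol\theta'(l)$ has a positive lower bound on $\mathcal X\times\mathbb R$.

The analytic requirement holds if each coefficient is a linear combination of $\log\tau$, $\log(1-\tau)$ and polynomials in $\tau$. Such coefficients are used in the parametric approach of Frumento and Bottai (2016).

*Theorem 4.* Suppose that condition 8 holds and that $S$ is scalar, with any continuous distribution given $\mathbf X$. Let $\epsilon$ be standard logistic and independent of $(\mathbf X,S)$. For every sufficiently small $\kappa>0$, there is a function $m(\mathbf x,s)$, non-decreasing in $s$, such that

$$Y=m(\mathbf X,S)+\kappa\epsilon$$

satisfies model (1) at every level.

### 3.4. The size of the incompatibility

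Let $\Delta_{\mathbf x}(\sigma)$ be the total variation distance from the distribution of $Y$ given $\mathbf X=\mathbf x$ to the set of distributions with $N(0,\sigma^2)$ as a convolution factor. This set consists of the distributions generated by untruncated normal working models on the original scale with variance at least $\sigma^2$.

Let $\rho(\mathbf x)$ be the supremum of the $r$ for which the conditional distribution function extends holomorphically to $|\operatorname{Im}y|<r$. Put $\rho(\mathbf x)=0$ if there is no such $r$.

*Theorem 5.* Let model (1) hold at every level, with $\boldsymbol\beta$ continuously differentiable.

(a) Outside at most countably many location–scale families, $\rho(\mathbf x)<\infty$. For every $\mathbf x$,

$$\limsup_{\sigma\to0}\sigma^2\log\Delta_{\mathbf x}(\sigma)\geqslant-2\rho(\mathbf x)^2 .$$

(b) If the conditional distribution has a logistic convolution factor of scale $\kappa$, as in theorem 4, then

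$$\limsup_{\sigma\to0}\sigma^2\log\Delta_{\mathbf x}(\sigma)\leqslant-2\pi^2\kappa^2 .$$

For the processes in theorem 4, the misspecification that incompatibility forces is thus exponentially small in the reciprocal of the residual variance. A particular fitted model may be much further from the truth.

## 4. Examples

### 4.1. A modified simulation design

The missing response design of Han *et al.* (2019) has an exponential covariate $X_1$, a normal covariate $X_2$ and a binary covariate $X_3$. Its coefficients are $(-1+z_\tau,\,1+z_\tau,\,1,\,1)^{\mathrm T}$, where $z_\tau=\Phi^{-1}(\tau)$, and it admits a correct normal working model.

Change only the coefficient of $X_3$, from 1 to $1+\tau$. This is still a valid linear quantile process, but it is not of the form (2). By theorem 2, applied to $X_1$, no auxiliary variables make any model (3) correct under conditions 2 and 3.

### 4.2. A covariate that changes skewness

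Consider

$$Q_\tau(Y\mid t)=\operatorname{logit}(\tau)-t\log(1-\tau),\qquad 0<t<1. \tag{4}$$

Theorem 2 excludes normal working models under conditions 2 and 3, whereas theorem 4 supplies a logistic one. Appendix A.7 shows that $\limsup\sigma^2\log\Delta_t(\sigma)=-2\pi^2$ and $\rho(t)=\pi$. Hence the constants in theorem 5 cannot be improved.

The example also shows that condition 2 is sharp. A standard logistic variable is distributed as $2KZ$, with $Z$ standard normal and $K$ an independent Kolmogorov variable (Andrews and Mallows, 1974). Adding $K$ to $\mathbf S$ gives a correct normal working model for equation (4). Since $E\{\exp(u/K^2)\}<\infty$ for $u<\pi^2/8$, 'all $t>0$' in condition 2 cannot be replaced by 'some $t>0$'.

### 4.3. The exceptions

The first alternative in theorem 2 is needed. Let $Y=X_p+\epsilon_B$, where $B$ is a binary regressor and $\epsilon_0$ and $\epsilon_1$ are finite normal mixtures of different shapes. Both models hold, but equation (2) fails.

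Theorem 1(a) does not extend to all Box–Cox scales. Let $\sqrt Y=t+\epsilon$, where $1<t<2$ and $\epsilon$ is standard normal truncated to $(-1,1)$. The quantiles of $Y$ are linear in $(1,t,t^2)$ and have uncountably many shapes. This design does not satisfy condition 4.

## 5. Application to the ACTG 175 working models

Han *et al.* (2019) regressed the week 96 CD4 cell count on treatment, baseline count and other covariates. They imputed from a normal model truncated below at 0 and from a log-normal model truncated above at a constant. Treat the counts as continuous, the auxiliary variables as bounded and the variances as constant. Assume model (1) on an interval of levels, with baseline count as $X_p$ in condition 4.

Under the first working model, every conditional distribution has lower end point 0. A constant $\beta_p$ must then vanish, and a location–scale model must be a scale model. If baseline count has any effect, theorem 2 therefore gives $\boldsymbol\beta(\tau)=\boldsymbol\gamma q(\tau)$ with $q$ positive and increasing. Every non-zero coefficient must grow in absolute value with $\tau$, all in the same proportion.

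An untruncated log-normal model implies the same restriction. With the fixed upper truncation point, $\mathbf x^{\mathrm T}\boldsymbol\gamma$ must also be constant. The second working model can thus be exactly correct only if baseline count has no effect.

The reported multiply robust treatment effects at the three quartiles are 61.0, 60.6 and 51.2. Given an effect of baseline count, neither working model can be correct if the true effects are positive and decrease in this way. The standard errors exceed 10, so this comparison is not a test of either model.

## 6. Discussion

In the setting of theorem 2, with a level-dependent coefficient for a continuous covariate, adding normal imputation models cannot supply a correct one unless the regression is of location–scale form. Outside that form, the hypothesis that some working model is correct must be met by a missingness model or by a different kind of imputation model. Theorem 4 gives one possibility. Another is to model only the copula of $Y$ and $\mathbf S$ given $\mathbf X$, in the spirit of Arellano and Bonhomme (2017).

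The results also apply outside missing data problems. Delon and Desolneux (2020) observed that Wasserstein geodesics generally leave the class of finite normal mixtures. On the real line, theorem 1 shows that the geodesic between two such mixtures meets the class at most countably often, unless its end points are affinely related.

We have not determined the restrictions for unsaturated designs with only discrete covariates, where theorem 1 says nothing about shapes. Nor do our results quantify the bias of a particular estimator, which may be small even when its working model is incorrect.

## Appendix A

### A.1. Auxiliary results

*Lemma 1.* Under model (3) and conditions 2 and 3, the distribution function of $h(Y)$ given $\mathbf X=\mathbf x$ agrees on $D$ with an entire function $G$, and $G'>0$ on $D$. Under condition 5, $G$ is not of the form

$$G(w)=H(e^{w/k}),\qquad H\text{ meromorphic on }\mathbb C,\quad k\in\{1,2,\dots\}. \tag{5}$$

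*Proof.* Let $g(w\mid\mathbf s)$ be the entire extension of the density in model (3). If $D=\mathbb R$, then

$$|g(u+iv\mid\mathbf s)|\leqslant\sigma^{-1}\exp\{v^2/(2\sigma^2)\}\leqslant\exp\{(1+v^2)/(2\sigma^2)\}. \tag{6}$$

Otherwise choose $[u_0-\eta,u_0+\eta]\subset D$. The normal probability of this interval is at least $2\eta\exp\{-\eta^2/(2\sigma^2)\}$ times the normal density at $u_0$. Hence

$$|g(w\mid\mathbf s)|\leqslant\frac1{2\eta}\exp\left\{\frac{\eta^2+|w-u_0|^2+2|w-u_0|\,|u_0-m|}{2\sigma^2}\right\}. \tag{7}$$

By conditions 2 and 3 and the Cauchy–Schwarz inequality, these bounds are integrable over $\mathbf S$, locally uniformly in $w$. So $E\{g(w\mid\mathbf S)\mid\mathbf X=\mathbf x\}$ is entire and positive on $D$, and $G$ is a primitive of it.

Suppose that condition 5 and equation (5) hold. If $D=\mathbb R$, then $G'$ has period $2\pi ik$ and is bounded on horizontal strips by inequality (6). By Liouville's theorem it is constant, which is impossible for a density on $\mathbb R$.

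If $D=(-\infty,c)$, the truncated normal distribution is stochastically increasing in $m$, and its normalizing probability is at least $\frac12$ for $m\leqslant c$. Therefore, for $t>0$,

$$E(Y^{-t}\mid\mathbf x,\mathbf s)\leqslant2\exp\{-t\min(m,c)+t^2\sigma^2/2\}.$$

This is integrable by conditions 3 and 5. Thus $G(u)=O(e^{tu})$ as $u\to-\infty$ for every $t>0$. Then $H$ vanishes to infinite order at 0, so $G\equiv0$, a contradiction. $\square$

We use the following theorem of Ru (1991). The Gauss map of a non-flat complete minimal surface immersed in $\mathbb R^n$ omits at most $n(n+1)/2$ hyperplanes of $\mathbb P^{n-1}(\mathbb C)$ in general position. In a conformal co-ordinate $\zeta$, the Gauss map is $[\partial x_1/\partial\zeta:\dots:\partial x_n/\partial\zeta]$. The surface is flat exactly when this map is constant.

*Lemma 2.* Let $\boldsymbol\omega$ be a nowhere vanishing $\mathbb C^N$-valued holomorphic 1-form on a connected Riemann surface, and let the metric $\|\boldsymbol\omega\|^2$ be complete. Suppose that

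$$\mathcal H=\{\mathbf a\in\mathbb C^N:\mathbf a^{\mathrm T}\boldsymbol\omega\text{ has no zero}\}$$

is not contained in a finite union of proper subspaces. Then $\boldsymbol\omega$ is a constant vector times a scalar form.

*Proof.* On the universal cover write $\boldsymbol\omega=d\boldsymbol\Psi$. The map $(\operatorname{Re}\boldsymbol\Psi,\operatorname{Im}\boldsymbol\Psi)$ is a complete minimal immersion in $\mathbb R^{2N}$ with Gauss map $[\boldsymbol\omega:-i\boldsymbol\omega]$. It omits the hyperplane with coefficients $(\mathbf a+i\mathbf b,\mathbf b)$ for every $\mathbf a\in\mathcal H$ and $\mathbf b\in\mathbb C^N$.

Any finite set of non-zero linear forms in $(\mathbf a,\mathbf b)$ can be made simultaneously non-zero. First choose $\mathbf a\in\mathcal H$ for the forms that do not involve $\mathbf b$, and then choose $\mathbf b$. By induction, there are arbitrarily many omitted hyperplanes in general position. Ru's theorem gives the result. $\square$

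Call two functions *equivalent* if each is an affine function of the other.

*Proposition 1.* Let $\mathcal Q$ be a set of continuously differentiable real functions on an open interval, with finite dimensional span. For each $q\in\mathcal Q$, let $G_q$ be meromorphic on $\mathbb C$.

(a) If $G_q\{q(\tau)\}\equiv\tau$ for all $q$, then $\mathcal Q$ has at most countably many equivalence classes.

(b) If $q>0$ and $G_q\{\log q(\tau)\}\equiv\tau$ for all $q$, and no $G_q$ has the form (5), then $\mathcal Q$ has at most countably many members up to proportionality.

(c) If $q>0$ and $G_q\{\log q(\tau)\}\equiv\tau$ for all $q$, and the span has dimension at most 2, then $\mathcal Q$ has at most countably many equivalence classes.

*Proof.* Differentiating the identities shows that $G_q'\ne0$ at the points concerned. Hence every $q$ is real analytic. Fix a point $\tau_0$ of the interval and suppose that the conclusion fails.

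*Step 1: reduction.* Retain uncountably many functions that are pairwise inequivalent in cases (a) and (c), and pairwise non-proportional in case (b). In case (a), subtract $q(\tau_0)$ from each $q$ and shift the argument of $G_q$ accordingly. In all cases the retained functions are pairwise non-proportional.

Choose a subspace of smallest dimension $d$ containing uncountably many of them, and discard those outside it. Then $d\geqslant2$, and the subspace has a basis $q_1,\dots,q_d$ of retained functions. Index each retained function by its co-ordinate vector $\mathbf c\in\mathcal C\subset\mathbb R^d$. By minimality,

$$\text{each proper subspace of }\mathbb C^d\text{ contains at most countably many points of }\mathcal C. \tag{8}$$

We may discard countably many further points without affecting statement (8) or the uncountability of $\mathcal C$.

*Step 2: a complex curve.* Write $G_j=G_{q_j}$, regarded as a map to the Riemann sphere, and let

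$$\mathcal A=\{\mathbf w\in\mathbb C^d:G_1(w_1)=\dots=G_d(w_d)\}.$$

This is a closed analytic set. It contains the arc $w_j=q_j(\tau)$ in case (a), and the arc $w_j=\log q_j(\tau)$ otherwise. Near the point corresponding to $\tau_0$, it is a smooth curve parameterized by complex $\tau$.

Let $\mathbf w:\mathcal R\to\mathbb C^d$ be the normalization of the irreducible component through that point. Then $\mathcal R$ is a connected Riemann surface, and $\mathbf w$ is holomorphic, proper and injective outside a discrete set (Chirka, 1989). Put $T=G_1(w_1)$. Put $y_j=w_j$ in case (a) and $y_j=e^{w_j}$ otherwise, and let $y_{\mathbf c}=\mathbf c^{\mathrm T}\mathbf y$. The identity theorem gives

$$T=G_{\mathbf c}(w_{\mathbf c}). \tag{9}$$

In case (a), $w_{\mathbf c}=y_{\mathbf c}$ and equation (9) holds throughout $\mathcal R$. Otherwise $w_{\mathbf c}=\log y_{\mathbf c}$, continued from the arc along any path avoiding the isolated zeros of $y_{\mathbf c}$.

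*Step 3: removing zeros in cases (b) and (c).* Suppose that $y_{\mathbf c}$ has a zero of order $k$. There, $\zeta=\exp(w_{\mathbf c}/k)$ extends to a local co-ordinate, and $T=H(\zeta)$ with $H$ meromorphic near 0. Equation (9) gives $G_{\mathbf c}(w)=H(e^{w/k})$ on an open set, and hence on a left half-plane. So $G_{\mathbf c}$ has period $2\pi ik$, and $H(\zeta)=G_{\mathbf c}(k\log\zeta)$ extends $H$ meromorphically to $\mathbb C$. This is excluded in case (b).

In case (c), $d=2$. A multiple zero of $y_{\mathbf c}$ is a critical point of the non-constant function $y_1/y_2$. There are countably many such points, so by statement (8) only countably many $\mathbf c$ are involved. A simple zero gives $k=1$ and thus $H\{q(\tau)\}\equiv\tau$. By part (a), whose proof does not use this step, that also happens for only countably many $\mathbf c$.

In both cases we may therefore assume that no $y_{\mathbf c}$, $\mathbf c\in\mathcal C$, has a zero.

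*Step 4: the curve is immersed and complete.* Fix $P\in\mathcal R$. After taking reciprocals in equation (9) if necessary, assume that $T(P)$ is finite. Choose a co-ordinate centred at $P$ with $T-T(P)=\zeta^M$. Let $k$ be the order of vanishing of the vector $\mathbf y-\mathbf y(P)$. For $\mathbf c\in\mathcal C$ outside a proper subspace, $w_{\mathbf c}-w_{\mathbf c}(P)$ has order exactly $k$.

Near $w_{\mathbf c}(P)$, write $G_{\mathbf c}-T(P)=\phi_{\mathbf c}^{\,n}$ with $\phi_{\mathbf c}$ locally biholomorphic. Equation (9) becomes $\phi_{\mathbf c}(w_{\mathbf c})^n=\zeta^M$. For the $\mathbf c$ just described, $\phi_{\mathbf c}(w_{\mathbf c})$ is therefore a constant multiple of $\zeta^k$, and $y_{\mathbf c}$ is a function of $\zeta^k$.

These $\mathbf c$ span $\mathbb C^d$ by statement (8). So $\mathbf y$, and hence $\mathbf w$, is locally a function of $\zeta^k$. Injectivity outside a discrete set forces $k=1$. Thus $d\mathbf y$ and $d\mathbf w$ never vanish. Since $\mathbf w$ is proper, the metric $\|d\mathbf w\|^2$ is complete.

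*Step 5: omitted hyperplanes.* By equation (9), every zero of $dy_{\mathbf c}$ is a critical point of $T$. There are countably many critical points, because $T$ is not constant. At each of them $d\mathbf y\neq0$, so by statement (8) only countably many $\mathbf c$ satisfy $\mathbf c^{\mathrm T}d\mathbf y=0$. After discarding these, no $dy_{\mathbf c}$ has a zero.

*Step 6: conclusion.* In case (a), lemma 2 applies to $\boldsymbol\omega=d\mathbf y$. The derivatives $q_j'$ are therefore proportional. Since $q_j(\tau_0)=0$, so are the $q_j$, contradicting $d\geqslant2$.

In cases (b) and (c), take

$$\boldsymbol\omega=\frac{d\mathbf y\otimes\mathbf y^{\otimes(d-1)}}{y_1\cdots y_d}.$$

Its components include each $dy_j/y_j=dw_j$, so it never vanishes and its metric is complete. By steps 3 and 5, $\mathcal H$ contains $\mathbf c_1\otimes\dots\otimes\mathbf c_d$ for all $\mathbf c_1,\dots,\mathbf c_d\in\mathcal C$. Given finitely many non-zero multilinear forms, statement (8) allows us to choose $\mathbf c_1,\dots,\mathbf c_d$ successively so that none vanishes. Lemma 2 now shows that $\boldsymbol\omega$ has constant direction. Its tensor factor $\mathbf y$ then has constant direction, so the $q_j$ are again proportional, a contradiction. $\square$

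### A.2. Proof of theorem 1

Let $q_{\mathbf x}$ be the conditional quantile function. By lemma 1 it is real analytic and strictly increasing on $(0,1)$. Choose a basis $\mathbf x_1,\dots,\mathbf x_p$ in $\mathcal X$ and extend $\boldsymbol\beta$ by solving $\mathbf x_j^{\mathrm T}\boldsymbol\beta=q_{\mathbf x_j}$. The identity theorem extends model (1) to all levels.

Lemma 1 and proposition 1, parts (a) and (b), give the two countability statements. In case (a), the map

$$\mathbf x\mapsto\frac{q_{\mathbf x}(\cdot)-q_{\mathbf x}(1/2)}{q_{\mathbf x}(3/4)-q_{\mathbf x}(1/2)}$$

is continuous from $\mathcal X$ into a finite dimensional space and has countable range. If $\mathcal X$ is connected, the map is constant. All $q_{\mathbf x}$ are then affine in a single $q$, and solving for $\boldsymbol\beta$ on the basis gives equation (2). In case (b), use $q_{\mathbf x}(\cdot)/q_{\mathbf x}(1/2)$ instead. $\square$

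### A.3. Proof of theorem 2

Fix a value $\mathbf z$ as in condition 4. The quantile functions $q_t=(\mathbf z^{\mathrm T},0)\boldsymbol\beta+t\beta_p$, for uncountably many $t$, span a space of dimension at most 2. If $h$ is the identity, proposition 1(a) applies. Otherwise $h(e^w)$ extends to an entire function of $w$, so proposition 1(c) applies with $G\{h(e^w)\}$.

Hence $q_{t'}=A+Bq_t$ for some $t'\ne t$ and constants $A$ and $B$. This gives

$$(t'-t)\beta_p=A+(B-1)q_t .$$

If $\beta_p$ is not constant, then $B\ne1$. So $q_t$, and therefore $(\mathbf z^{\mathrm T},0)\boldsymbol\beta$, is affine in $\beta_p$. Since these $\mathbf z$ span $\mathbb R^{p-1}$, every component of $\boldsymbol\beta$ is affine in $\beta_p$. As $\beta_p$ is itself affine in a quantile function, equation (2) follows.

Under condition 5, proposition 1(b) allows $A=0$. If $\beta_p\not\equiv0$, the same argument holds with 'proportional to' in place of 'affine in'. $\square$

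### A.4. Proof of theorem 3

Let $g(w\mid y)$ be the entire extension of the conditional density of $h(X_2)$, and put

$$N_y(w)=E\{1(Y\leqslant y)\,g(w\mid Y)\mid\mathbf X_1=\mathbf x_1\}.$$

By inequalities (6) and (7), $N_y$ is entire. By Bayes's formula, the conditional distribution function of $Y$ is

$$F(y\mid x_2)=N_y\{h(x_2)\}/N_\infty\{h(x_2)\}.$$

It is jointly continuous by condition 6 and dominated convergence. Hence $F\{a(\tau)+b(\tau)x_2\mid x_2\}=\tau$ throughout $\mathcal T\times I$. For fixed $y$, it extends meromorphically to $\mathbb C$ as a function of $x_2$ if $h$ is the identity, and as a function of $\log x_2$ otherwise.

Fix $\tau_0\in\mathcal T$ and $x_0\in I$. For $\tau$ near $\tau_0$ and $y$ near $a(\tau_0)+b(\tau_0)x_0$, the point

$$q_y(\tau)=\{y-a(\tau)\}/b(\tau)$$

lies in $I$ and satisfies $F\{y\mid q_y(\tau)\}=\tau$. Thus each $q_y$ is analytic, and so are $a$ and $b$ near $\tau_0$. Since $\tau_0$ was arbitrary, $a$ and $b$ are analytic on $\mathcal T$.

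The $q_y$ lie in the span of $1/b$ and $a/b$. Proposition 1, part (a) or (c), gives $q_{y'}=A+Bq_y$ for some $y'\ne y$. Equivalently,

$$(B-1)a-Ab+y'-By=0$$

near $\tau_0$, and hence on $\mathcal T$. If $B\ne1$, then $a$ is affine in $b$. If $B=1$, then $Ab=y'-y\ne0$, so $b$ is constant. $\square$

### A.5. Proof of theorem 4

Put $\theta_{\mathbf x}=\mathbf x^{\mathrm T}\boldsymbol\theta$. By condition 8 and Cauchy's estimate, there are $c>0$ and $\delta\in(0,\pi)$, free of $\mathbf x$, such that $\operatorname{Re}\theta_{\mathbf x}'\geqslant c$ on $|\operatorname{Im}l|\leqslant\delta$. Integration along segments of this strip gives

$$|\theta_{\mathbf x}(l)-\theta_{\mathbf x}(l')|\geqslant c|l-l'|,\qquad \operatorname{Im}\theta_{\mathbf x}(l)\geqslant c\operatorname{Im}l\quad(\operatorname{Im}l\geqslant0).$$

So $\theta_{\mathbf x}$ is injective, the open strip has open image and the closed strip has closed image. The boundary lines map outside $\Sigma=\{|\operatorname{Im}y|<c\delta\}$. By connectedness, the image of the open strip contains $\Sigma$.

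The required distribution function $F_{\mathbf x}=\operatorname{expit}\circ\,\theta_{\mathbf x}^{-1}$ is therefore bounded and holomorphic on $\Sigma$. It has positive imaginary part in the upper half of $\Sigma$. For $\kappa<c\delta/\pi$, define

$$k_{\mathbf x}(m)=\operatorname{Im}F_{\mathbf x}(m+i\pi\kappa)/(\pi\kappa)>0.$$

This is the classical Stieltjes inversion formula on a logarithmic scale (Widder, 1941). The bounded harmonic function $\operatorname{Im}F_{\mathbf x}$ vanishes on $\mathbb R$, so Poisson's formula for a strip gives

$$\operatorname{Im}F_{\mathbf x}(u+iv)=\frac12\int\frac{\sin(v/\kappa)\,k_{\mathbf x}(m)}{\cosh\{(u-m)/\kappa\}+\cos(v/\kappa)}\,dm,\qquad 0<v<\pi\kappa .$$

Dividing by $v$ and letting $v\to0$ yields

$$F_{\mathbf x}'(u)=\int\frac{k_{\mathbf x}(m)}{2\kappa[1+\cosh\{(u-m)/\kappa\}]}\,dm .$$

The kernel is the logistic density of scale $\kappa$. By Tonelli's theorem, $k_{\mathbf x}$ is a probability density. With $K_{\mathbf x}$ its distribution function, take $m(\mathbf x,s)=K_{\mathbf x}^{-1}\{P(S\leqslant s\mid\mathbf X=\mathbf x)\}$. $\square$

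### A.6. Proof of theorem 5

The first assertion of part (a) follows from proposition 1(a). For the second, suppose that the upper limit is less than $-2r^2$ for some $r>0$. The conditional characteristic function satisfies

$$|\psi(\xi)|\leqslant2\Delta_{\mathbf x}(\sigma)+\exp(-\sigma^2\xi^2/2).$$

Taking $\sigma^2=2r/|\xi|$ gives $|\psi(\xi)|\leqslant3e^{-r|\xi|}$ for large $|\xi|$. Fourier inversion yields $\rho(\mathbf x)\geqslant r$, which proves the bound.

For part (b), we construct an approximate deconvolution and check its positivity, a strategy familiar from mixture approximation (Kruijer *et al.*, 2010). Convolution contracts total variation. After rescaling, it therefore suffices to treat the standard logistic density $\ell$, whose characteristic function is $\hat\ell(\xi)=\pi\xi/\sinh(\pi\xi)$.

Fix $r\in(0,\pi)$, let $\varphi_\sigma$ be the $N(0,\sigma^2)$ density, and put

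$$\Lambda=2r/\sigma^2,\qquad \chi(\xi)=\int_{-\Lambda}^{\Lambda}\varphi_1(\xi-u)\,du,\qquad M_\sigma(\xi)=e^{\sigma^2\xi^2/2}\chi(\xi).$$

Below, $C$ denotes constants free of $\sigma$. For real $\xi$ and $|v|\leqslant3/2$, normal tail bounds give

$$|\chi(\xi+iv)|\leqslant Ce^{-(|\xi|-\Lambda)_+^2/2},\qquad |1-\chi(\xi+iv)|\leqslant Ce^{-(\Lambda-|\xi|)_+^2/2}. \tag{10}$$

For $\sigma^2\leqslant\frac12$, the first bound implies $|M_\sigma(\xi+iv)|\leqslant Ce^{r|\xi|}$. Indeed, $\sigma^2\xi^2/2\leqslant r|\xi|$ when $|\xi|\leqslant\Lambda$. When $|\xi|=\Lambda+u$ with $u>0$, the excess exponent is $ru-(1-\sigma^2)u^2/2\leqslant r^2$. Also, $M_\sigma\to1$ pointwise on $\mathbb C$ as $\sigma\to0$.

Let $k_\sigma$ be the inverse Fourier transform of $\hat\ell M_\sigma$. It is real and even. For $u\geqslant0$, move the inversion contour for $k_\sigma-\ell$ to $\operatorname{Im}\xi=-3/2$, crossing the simple pole at $-i$. On the new contour $|\hat\ell(\xi)|\leqslant C(1+|\xi|)e^{-\pi|\operatorname{Re}\xi|}$. Dominated convergence gives

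$$|k_\sigma(u)-\ell(u)|\leqslant|M_\sigma(-i)-1|e^{-u}+o(1)e^{-3u/2}=o(1)e^{-u},$$

uniformly in $u\geqslant0$. Since $\ell(u)\geqslant e^{-|u|}/4$, the function $k_\sigma$ is positive and integrable for small $\sigma$.

The Fourier transform of $\ell-\varphi_\sigma*k_\sigma$ is $\hat\ell(1-\chi)$. Moving its contour to $\operatorname{Im}\xi=\pm\frac12$ and using inequality (10), we obtain

$$|\ell(u)-(\varphi_\sigma*k_\sigma)(u)|\leqslant Ce^{-|u|/2}\int(1+|\xi|)e^{-\pi|\xi|-(\Lambda-|\xi|)_+^2/2}\,d\xi\leqslant Ce^{-|u|/2}e^{-r\Lambda}.$$

The $L_1$-error is thus at most $C\exp(-2r^2/\sigma^2)$. Normalizing $k_\sigma$ to integrate to 1 at most doubles this error. Letting $r\uparrow\pi$ completes the proof. $\square$

### A.7. Verification of example (4)

Here $\theta(l)=l+t\log(1+e^l)$ is holomorphic on $|\operatorname{Im}l|<\pi$. In the upper half of this strip, $\operatorname{Im}\theta'>0$ and $\operatorname{Im}\theta\geqslant\operatorname{Im}l$. Integration along segments, reflection and monotonicity on $\mathbb R$ show that $\theta$ is injective. Moreover, $|\theta(l)|\to\infty$ as $|\operatorname{Re}l|\to\infty$. The argument in Appendix A.5 therefore applies with $c=1$ and any $\delta<\pi$. It gives $\rho(t)\geqslant\pi$ and a logistic factor of every scale $\kappa<1$.

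On the segment $l=-\log(1+t)+iv$, $0\leqslant v<\pi$, we have $\theta'(l)=(1+e^{iv})/(1+e^l)$. This has positive real part and tends to 0 as $v\uparrow\pi$. So $\theta(l)$ approaches, from below, a finite point with imaginary part $\pi$, while

$$|F'\{\theta(l)\}|=|\operatorname{expit}'(l)/\theta'(l)|\to\infty .$$

Hence $\rho(t)=\pi$. Letting $\kappa\uparrow1$, the two bounds in theorem 5 coincide. $\square$
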